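# The Energy Cost of Limited Memory in Control Systems with Energy Harvesting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost by restricting an energy harvesting sensor to memoryless transmission policies, which are known to suffice for scalar plants. We give a family of planar, single-input plants on which the loss is unbounded, however large the battery. For this family we determine, up to an additive constant, the energy per recharge needed by the best policy that has $m$ memory states and does not observe the plant. This holds for a lossless channel, when the plant oscillates slowly and recharges are much slower still. For lossy channels we give bounds whose leading terms meet as the loss vanishes. If a transmission costs $\bar\varepsilon$ energy units, the best logarithmic contraction per $\bar\varepsilon$ units in the lossless case is asymptotic to $\ln(m\bar\varepsilon)$. The factor $\bar\varepsilon$ appears because a sensor can keep time by wasting energy. We also prove a converse for all linear plants and Markov sources. If some policy that sees neither the plant nor the channel outcomes is stabilizing, then so is a deterministic memoryless policy, once the energy unit is fine enough and the battery is large enough.

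## I. Introduction

A sensor powered by its environment can close a control loop only occasionally. For a scalar plant, the undisturbed state depends only on how many times the loop has been closed. In higher dimensions it also depends on when, and a sensor needs memory to control its timing.

Work on energy harvesting in estimation and control has treated optimal energy allocation [1], [2] and sufficient conditions for stability [3]. The closest work to ours is that of Watkins, Gatsis, Nowzari and Pappas [4]. They give an exact stability test for *memoryless* policies, which see only the battery level, the source state and whether the previous slot held a transmission. They prove that a greedy policy of this kind suffices for scalar plants. For other plants they propose predictive dwell time policies, which are also memoryless. They do not determine what the restriction to memoryless policies costs, and we know of no earlier lower bound on memory in their model.

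The difficulty is that the battery is itself a memory. It may have arbitrarily many levels, and a policy can write to it by spending energy. A lower bound for all battery sizes therefore cannot come from counting the sensor's states.

*Our main result* is such a bound, with a matching construction. It concerns a slowly growing oscillator that is braked by each received packet. Let $\Gamma$ be its mean-square open-loop growth between recharges, and let a transmission cost $\bar\varepsilon$ units. Over a lossless channel, and in the slow regime of Section II-D, a sensor with $m$ memory states needs $(\ln\Gamma)/\beta_m$ units per recharge, up to an additive term independent of $\Gamma$. Here

$$
\beta_m=\max_{j\ge1}\frac{\ln(1/c_{mj})}{\bar\varepsilon+j-1},\qquad c_k=\frac12\Big(1-\cos^{k+1}\frac{\pi}{k+1}\Big),
$$

and only $j=1$ is allowed if $\bar\varepsilon=1$. With enough memory, $2\bar\varepsilon$ units suffice. Thus the scalar result of [4] fails in dimension two for every fixed amount of memory. Our second result shows that the obstruction lies in the energy unit. If that unit may be refined and the battery enlarged, memoryless policies stabilize every system that can be stabilized without observing the plant or the channel.

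Several of our tools have earlier sources. We measure memory by the states of a time-invariant randomized automaton, following Hellman and Cover [5]; see [6] for recent work on finite-memory control. Aldous and Shepp [7] and O'Cinneide [8] showed that the Erlang law is the least variable timer with a given number of states. We need a periodic loss, which their convexity results do not cover, and we treat it by the invariant polygon method of Dmitriev and Dynkin [9]. Cancelling an oscillation with two timed actions is the idea of posicast control [10]. Storing information in the low-order digits of a signal is an old device in decentralized control [11].

**Organization.** Section II gives the model. Section III states the lower bound, and Section IV gives the two policy constructions. Section V draws consequences, and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_\infty$ for the maximum absolute row sum. The imaginary unit is $\mathrm i$, and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$.

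## II. Problem Statement

### A. Plant, Channel and Battery

We use the energy harvesting control system (EHCS) of [4]. The plant state $x(t)\in\mathbb R^n$ obeys

$$
x(t+1)=\begin{cases}A_cx(t)+w(t),&\gamma(t)=1,\\ A_ox(t)+w(t),&\gamma(t)=0.\end{cases}\tag{1}
$$

The disturbances are i.i.d. with mean zero and covariance $W$. In slot $t$ the sensor harvests $H(t)=h(L(t))\le H_{\max}$ units, where $L$ is a Markov chain on a finite set $\mathcal L$. It spends $\mathcal E(t)\le B(t)+H(t)$ units, and its battery evolves as

$$
B(t+1)=\min\{B(t)+H(t)-\mathcal E(t),\,B_{\rm cap}\}.\tag{2}
$$

All energies are nonnegative integers. A slot with $\mathcal E(t)\ge\bar\varepsilon$, where $\bar\varepsilon\ge1$, is an *attempt*. Each attempt gives $\gamma(t)=1$ independently with probability $\lambda\in(0,1]$. All other slots have $\gamma(t)=0$. If $0<\mathcal E(t)<\bar\varepsilon$, we say that the energy is *burned*. The bit $F(t)$ records whether slot $t-1$ was an attempt. The initial plant state, disturbances, source, channel and policy randomization are mutually independent.

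### B. Transmission Policies

**Definition 1 (Policies with Memory).** An *$m$-state policy* has a register $R(t)\in\{1,\dots,m\}$. In each slot it draws $(\mathcal E(t),R(t+1))$ from a distribution that depends only on the sensor state $(B(t),L(t),F(t),R(t))$. A *history-dependent policy* may use the time and the entire past of the source, the battery and its own actions. Neither kind observes $x$ or $\gamma$.

The memoryless policies of [4] are the $1$-state policies.

### C. Stability

**Definition 2 (Stability).** A policy is *stabilizing* if there are $\alpha\ge1$, $\xi\in(0,1)$ and $M\ge0$ such that

$$
\mathbb E|x(t)|^2\le\alpha\xi^t\,\mathbb E|x(0)|^2+M\operatorname{Tr}W\tag{3}
$$

for all $t$, all square integrable $x(0)$ and all initial sensor states.

Let $z(t)$ solve (1) without disturbances. We use the following standard reduction; compare [4, Proposition 1].

**Lemma 1 (Removal of Disturbances).** Every stabilizing policy satisfies $\mathbb E|z(t)|^2\le\alpha\xi^t|z(0)|^2$. Conversely, an $m$-state policy is stabilizing if $\sum_t\mathbb E|z(t)|^2<\infty$ for every $z(0)$ and every initial sensor state.

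*Proof:* See Appendix A. ∎

### D. A Braked Oscillator

**Definition 3 (Braked Oscillator).** Let $p\ge3$ be odd and put $\theta=\pi/p$. Let $q\in(0,1)$, $\Gamma>1$ and $N\ge1$. The plant is

$$
A_o=\mu\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad
A_c=\begin{pmatrix}1&0\\0&0\end{pmatrix}A_o,\qquad
\mu^{-2}=1-q+\frac q\Gamma.\tag{4}
$$

The source is i.i.d. With probability $q$ a slot is a *recharge* and $H(t)=N$. Otherwise it is *quiet* and $H(t)=0$.

The two coordinates can be read as position and velocity, and a received packet sets the velocity to zero. The matrix $A_c-A_o$ has rank one, so this is single-input state feedback. The eigenvalues of $A_c$ are $0$ and $\mu\cos\theta$, so $A_c$ is Schur stable when $q<\sin^2\theta$. The choice of $\mu$ gives $(1-q)\mu^2<1$ and $\mathbb E\mu^{2G}=\Gamma$, where $G$ is the time between recharges.

A statement holds *in the slow regime* if there is $p_0$ such that, for each odd $p\ge p_0$, there is $q_0>0$ for which it holds whenever $q\le q_0$.

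### E. Problem Statement

Let $N_m$ be the least recharge size $N$ for which some battery capacity and some $m$-state policy stabilize the braked oscillator. *Our problem* is to find $N_m$ in the slow regime.

## III. A Lower Bound for Policies with Limited Memory

After a received packet, $z$ lies on the first coordinate axis. If the next packet is received $\tau$ slots later, then $|z|^2$ is multiplied by $\mu^{2\tau}\cos^2(\theta\tau)$. The sensor should therefore space its transmissions by a quarter of the oscillation period. The accuracy with which $k$ states can do this is described by

$$
c_k=\frac12\Big(1-\cos^{k+1}\frac{\pi}{k+1}\Big).\tag{5}
$$

We have $c_1=1/2$, $c_2=7/16$, $c_3=3/8$ and $c_k\sim\pi^2/(4k)$. The sequence is strictly decreasing, because $(\ln\cos a)/a$ is strictly decreasing on $(0,\pi/2)$.

Let $\mathcal J=\{1\}$ if $\bar\varepsilon=1$, and $\mathcal J=\{1,2,\dots\}$ otherwise. Define

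$$
\beta_m^+=\max_{j\in\mathcal J}\frac{\ln\big(1/(\lambda c_{mj})\big)}{\bar\varepsilon+j-1}.\tag{6}
$$

The maximum exists because the numerator grows only logarithmically in $j$.

**Theorem 1 (Energy Lower Bound).** *Fix $m$, $\bar\varepsilon$, $\lambda$ and $\beta>\beta_m^+$. In the slow regime, no $m$-state policy stabilizes the braked oscillator if $N\le(\ln\Gamma)/\beta$. The thresholds $p_0$ and $q_0$ do not depend on $\Gamma$, $N$ or $B_{\rm cap}$.*

*Proof:* See Appendix D. ∎

The proof rests on two lemmas. The first bounds the accuracy of any finite-state timer, including timers with branches and cycles.

**Lemma 2 (Accuracy of a Timer).** *Let $\tau$ be the almost surely finite absorption time of a time-homogeneous Markov chain with at most $k\ge1$ nonabsorbing states. Then for every $\theta>0$,*

$$
\mathbb E\cos^2(\theta\tau)\ge c_k-k\theta .
$$

*Proof:* See Appendix B. ∎

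The sensor has two ways to use more than $m$ states between attempts. It can burn $j-1$ units and pass through $j$ battery levels, which gives a timer with $mj$ states at total cost $\bar\varepsilon+j-1$. This is the origin of (6). It can also wait for recharges to change its battery level. However, a recharge arrives at an almost uniform phase of the oscillation. The next lemma accounts for both options and for every adaptive mixture of them.

**Lemma 3 (Price of One Attempt).** *Fix $m$, $\bar\varepsilon$, $\lambda$ and $\beta>\beta_m^+$. The following holds in the slow regime, uniformly over $N$, $B_{\rm cap}$ and $m$-state policies. Start from any value of $(B,F,R)$. Let $\tau$ count the slots up to and including the next attempt, and let $U$ be the energy spent in them. If $\tau<\infty$ almost surely, then*

$$
\mathbb E\big[\lambda e^{\beta U}\cos^2(\theta\tau)\big]\ge1 .
$$

*Proof:* See Appendix C. ∎

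A change of measure on the source turns Lemma 3 into Theorem 1. The battery enters that step only through its initial charge.

**Remark 1 (Acknowledgments).** Theorem 1 remains true if the register update may also use $\gamma(t)$. The proof keeps only the paths on which every attempt succeeds, and on those paths such a policy acts as an ordinary $m$-state policy.

**Remark 2 (Policies That Never Burn).** For policies that never burn energy, the same proof gives Theorem 1 with $\mathcal J=\{1\}$ in (6). This applies, with $m=1$, to the greedy policy and to all predictive dwell time policies of [4].

## IV. Transmission Policy Design

We first match the lower bound on the braked oscillator. We then show that the battery can serve as memory for any plant.

### A. Timer Policies

**Definition 4 (Timer Policy).** Choose $j\in\mathcal J$, an integer $\nu\ge1$ and $r\in(0,1]$. Put $D=\bar\varepsilon+j-1$ and $B_{\rm cap}=\nu D$, and assume $N\ge\nu D$. In a recharge slot, spend nothing and set $R=1$. In a quiet slot with $B=aD-u$, where $1\le a\le\nu$ and $0\le u\le j-1$, do the following with probability $r$:

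- if $R<m$, increase $R$ by one;
- if $R=m$ and $u<j-1$, burn one unit and set $R=1$;
- if $R=m$ and $u=j-1$, spend $\bar\varepsilon$ units and set $R=1$.

In all other cases, do nothing.

Each recharge fills the battery. Unless another recharge interrupts it, the policy then makes $\nu$ attempts. The gaps between them are independent, and each is a sum $\tau$ of $mj$ independent geometric variables of mean $1/r$.

To account for packet loss, for $c\in(0,1)$ let $\kappa(c)$ be the larger root of

$$
\kappa^2=(1-\lambda+\lambda c)\,\kappa+\lambda(1-\lambda)(1-c).\tag{7}
$$

At $\kappa=1$ the right side equals $1-\lambda^2(1-c)<1$. Hence $\lambda c\le\kappa(c)<1$. The root is continuous in $(c,\lambda)$, and $\kappa(c)=c$ when $\lambda=1$.

**Proposition 1 (Stability of Timer Policies).** *Fix $p$, $\Gamma$, $\lambda$ and a timer policy, and let $c=\mathbb E\cos^2(\theta\tau)$. If $\Gamma\kappa(c)^{\nu-1}<1$, then the policy stabilizes the braked oscillator for all sufficiently small $q$.*

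*Proof:* See Appendix E. ∎

Define

$$
\beta_m^-=\max_{j\in\mathcal J}\frac{\ln\big(1/\kappa(c_{mj})\big)}{\bar\varepsilon+j-1}.\tag{8}
$$

**Theorem 2 (Energy Upper Bound).** *Fix $m$, $\bar\varepsilon$, $\lambda$ and $\Gamma$. Let $j$ attain (8), and put $D=\bar\varepsilon+j-1$ and $\nu=\lfloor(\ln\Gamma)/(D\beta_m^-)\rfloor+2$. In the slow regime, an $m$-state timer policy stabilizes the braked oscillator whenever $N\ge\nu D$. In particular, $N_m\le(\ln\Gamma)/\beta_m^-+2D$.*

*Proof:* Let $k=mj$. The choice of $\nu$ gives $\Gamma\kappa(c_k)^{\nu-1}<1$. Fix $0<\psi<\pi/(k+1)$ and take $r=2\theta\cot\psi$. As $p\to\infty$,

$$
\mathbb Ee^{2\mathrm i\theta\tau}=\Big(\frac{re^{2\mathrm i\theta}}{1-(1-r)e^{2\mathrm i\theta}}\Big)^k\longrightarrow(1-\mathrm i\tan\psi)^{-k}=e^{\mathrm ik\psi}\cos^k\psi .
$$

Thus $c\to\frac12(1+\cos(k\psi)\cos^k\psi)$, and this limit tends to $c_k$ as $\psi\uparrow\pi/(k+1)$. Proposition 1 therefore applies for a suitable $\psi$ and all large $p$. ∎

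When $\lambda=1$, (6) and (8) coincide, and we write $\beta_m$ for their common value.

**Corollary 1 (Energy Cost of Memory).** *Let $\lambda=1$, fix $m$, $\bar\varepsilon$ and $\Gamma$, and let $j$ attain (8). In the slow regime,*

$$
\frac{\ln\Gamma}{\beta_m}\le N_m\le\frac{\ln\Gamma}{\beta_m}+2(\bar\varepsilon+j-1).\tag{9}
$$

*Proof:* The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $\beta$ so close to $\beta_m$ that no integer lies strictly between $(\ln\Gamma)/\beta$ and $(\ln\Gamma)/\beta_m$. ∎

### B. Memoryless Policies for General Plants

The *$K$-fold refinement* of an EHCS replaces $h$ by $Kh$ and $\bar\varepsilon$ by $K\bar\varepsilon$. It describes the same source and transmitter, with energy measured and spent in units $K$ times smaller. No extra energy is supplied.

**Theorem 3 (Sufficiency of Memoryless Policies after Refinement).** *Suppose that a history-dependent policy stabilizes an EHCS, with any plant dimension and any finite Markov source. Then there are integers $K_0$ and $C$ such that, for every $K\ge K_0$, a deterministic memoryless policy stabilizes the $K$-fold refinement with battery capacity $KC$.*

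*Proof:* See Appendix F. ∎

The memoryless policy stores the recent source history in the battery level modulo $K$, and updates this record by burning energy. From time to time it pauses to replace what it has burned. Stability of the original system implies that these pauses have bounded expected cost.

## V. Examples and Consequences

### A. Separations Between Memory Sizes

**Corollary 2 (Strict Hierarchy and Unbounded Gap).** *Fix $m$ and $\bar\varepsilon$.*

*(a) For every $\lambda\le1$ sufficiently close to $1$, some braked oscillator is stabilized by an $(m+1)$-state policy, but by no $m$-state policy with any battery capacity.*

*(b) Let $\lambda=1$ and $Q\ge1$. For some $p$, $q$ and $\Gamma$, a deterministic finite-memory policy is stabilizing with $N=B_{\rm cap}=2\bar\varepsilon$, whereas $N_m>2\bar\varepsilon Q$.*

*In both cases $A_c$ can be taken Schur stable.*

*Proof:* (a) Since $c_k$ is strictly decreasing, $\beta_m<\beta_{m+1}$. We have $\beta_m^+\le\beta_m+\ln(1/\lambda)$, and each term of (8) is continuous in $\lambda$. For $\lambda$ near $1$ we can therefore choose $\beta_m^+<\beta<\beta_{m+1}^-$. For large $\Gamma$, the recharge size that Theorem 2 requires with $m+1$ states is below $(\ln\Gamma)/\beta$. Theorem 1 excludes $m$ states at that size.

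(b) Choose $\beta>\beta_m$ and $\ln\Gamma\ge2\bar\varepsilon Q\beta$, and apply Theorem 1. The timer policy with $(p-1)/2$ register states, $j=r=1$ and $\nu=2$ has $c=\sin^2(\theta/2)$. It satisfies Proposition 1 for large $p$.

In both parts we may also require $q<\sin^2\theta$. ∎

For example, let $\lambda=\bar\varepsilon=1$, $N=7$ and $\Gamma=135$. Then $2^7<\Gamma<(16/7)^6$. In the slow regime, one bit of memory and a battery of capacity $7$ stabilize this system. No memoryless policy does so with any battery.

### B. Memory and Energy Resolution

Let $\lambda=1$. By (9), $\bar\varepsilon\beta_m$ is the best logarithmic contraction that can be bought with the energy of one packet. For $m\bar\varepsilon\ge3$, and with absolute implied constants,

$$
\ln(m\bar\varepsilon)-\ln\ln(m\bar\varepsilon)-O(1)\le\bar\varepsilon\beta_m\le\ln(m\bar\varepsilon)+O(1).\tag{10}
$$

To see this, use $\ln(1/c_k)=\ln k+O(1)$. The upper bound follows from $\bar\varepsilon/(\bar\varepsilon+j-1)\le\min\{1,\bar\varepsilon/j\}$. The lower bound follows by taking $j=\lceil\bar\varepsilon/\ln(m\bar\varepsilon)\rceil$.

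To leading order, a bit of battery resolution is thus worth a bit of memory. Burning is essential to this exchange. By Remark 2, a memoryless policy that never burns gains at most $\ln2$ per packet. The choice $j=3$ beats this as soon as $\bar\varepsilon\ge5$. By (10), predictive dwell time policies can need arbitrarily many times the energy of the best memoryless policy.

The threshold $K_0$ in Theorem 3 is also unbounded, even for planar plants with $\bar\varepsilon=1$ and $N=2$. These systems are stabilizable in the slow regime, as in Corollary 2(b). Their $K$-fold refinements have $\bar\varepsilon=K$ and $N=2K$. In the slow regime, (9) and (10) exclude memoryless stabilization for all $K$ below an absolute constant times $\sqrt\Gamma$.

### C. Lossy Channels

For fixed $\lambda<1$, the benefit of memory is limited by a determinant bound of the kind familiar from control over erasure channels [12]. Condition on the attempt times, and let $\Sigma$ be the second moment matrix of $\mu^{-t}z(t)$, initially $I$. Rotation preserves $\det\Sigma$. An attempt multiplies every entry except $\Sigma_{11}$ by $1-\lambda$, so it multiplies $\det\Sigma$ by at least $1-\lambda$. After $i$ attempts, therefore, $\operatorname{Tr}\Sigma\ge2(1-\lambda)^{i/2}$. Since $i\bar\varepsilon$ is at most the initial charge plus the harvest, every stabilizing history-dependent policy needs

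$$
\mu^2\big(1-q+q(1-\lambda)^{N/(2\bar\varepsilon)}\big)<1 .
$$

By (4), it gains at most $\frac12\ln\frac1{1-\lambda}$ per packet.

Take $\lambda=0.98$, as in the examples of [4], and $\bar\varepsilon=1$. This ceiling is then about $1.96$. Timer policies achieve $\beta_m^->1.89$ for large $m$, while memoryless policies have $\beta_1^+<0.72$. For large $\Gamma$, in the slow regime, memoryless policies therefore need more than $2.6$ times as much energy.

## VI. Conclusions and Future Work

Memoryless policies suffice for scalar plants, but no fixed amount of memory suffices for planar plants, whatever the battery size. For the braked oscillator over a lossless channel, we found the energy required with $m$ states up to an additive constant in the slow regime. For policies that observe neither the plant nor the channel, we showed that a fine enough energy unit and a large enough battery remove the need for memory.

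The exact constant for lossy channels remains open. Our threshold $q_0$ in Theorem 1 comes from compactness and is not explicit. The lower bound also does not apply to policies that trigger on the plant state.

## Appendix

### A. Proof of Lemma 1

The switching sequence is independent of $x(0)$ and of the disturbances. Hence $z(t)$ and the responses to the individual $w(s)$ are orthogonal in $L^2$, and $\mathbb E|z(t)|^2\le\mathbb E|x(t)|^2$. Apply (3) with $x(0)=az(0)$, divide by $a^2$ and let $a\to\infty$. This gives the first claim.

For the converse, let $\sigma_t$ be the maximum of $\mathbb E|z(t)|^2$ over unit vectors $z(0)$ and initial sensor states. There are finitely many sensor states, and each gives a positive semidefinite quadratic form in $z(0)$ whose trace tends to zero. Thus $\sigma_t\to0$. The Markov property gives $\sigma_{t+s}\le\sigma_t\sigma_s$, so the decay is geometric. Orthogonality now gives

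$$
\mathbb E|x(t)|^2\le\sigma_t\,\mathbb E|x(0)|^2+\operatorname{Tr}W\sum_{s\ge0}\sigma_s ,
$$

which implies (3). ∎

### B. Proof of Lemma 2

We may assume $k\theta\le1/2$, since otherwise the claimed bound is negative. Delete unreachable states, and merge the absorbing states into a state $0$. Put $\phi_s=\mathbb E_se^{2\mathrm i\theta\tau}$, so that $\phi_0=1$ and $|\phi_s|\le1$. For $s\ne0$, conditioning on the first step shows that $e^{-2\mathrm i\theta}\phi_s$ is a convex combination of the numbers $\phi_{s'}$. Define

$$
g(a)=\max\Big\{0,\ \max_s\operatorname{Re}(e^{-\mathrm ia}\phi_s)\Big\}.
$$

For any initial distribution, $\mathbb E\cos^2(\theta\tau)\ge(1-g(\pi))/2$. It suffices to prove

$$
g(\pi)\le\cos^{k+1}\frac{\pi}{k+1}+2k\theta,\tag{11}
$$

and we may assume $g(\pi)>0$.

Let $\mathcal V=\{0\}\cup\{\phi_s:s\ne0\}$. Suppose that $v\in\mathcal V$ attains the maximum at $a$, and write $e^{-\mathrm ia}v=g(a)+\mathrm iY$. The convex combination property gives $g(a)\cos2\theta+Y\sin2\theta\le g(a)$, which is trivial if $v=0$. Thus $Y\le g(a)\tan\theta$. For $0\le d\le\pi$ it follows that

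$$
\operatorname{Re}(e^{-\mathrm i(a+d)}v)=g(a)\cos d+Y\sin d\le g(a)\,\frac{\cos(d-\theta)}{\cos\theta}.\tag{12}
$$

Let $a_0$ be the largest $a\in[0,\pi]$ with $g(a)=\cos a$. It exists because $g(0)=1$, and $a_0<\pi$. On $[a_0,\pi]$ the maximum is attained in $\mathcal V$. The sinusoids belonging to two distinct points cross at most once in $(0,\pi)$, so each point is maximal on a subinterval of $(a_0,\pi)$, possibly empty. By continuity there are $a_0<a_1<\dots<a_l=\pi$ and distinct $v_1,\dots,v_l\in\mathcal V$ such that $v_i$ is maximal on $[a_{i-1},a_i]$. With $d_i=a_i-a_{i-1}$, (12) gives

$$
g(a_i)\le g(a_{i-1})\,\frac{\cos(d_i-\theta)}{\cos\theta}.
$$

Since $g\ge0$ and $g(\pi)>0$, backward induction shows that all $g(a_i)$ and all $\cos(d_i-\theta)$ are positive. In particular no $v_i$ is zero, so $l\le k$. Put $d_i=0$ for $l<i\le k$. The angles $a_0,d_1-\theta,\dots,d_k-\theta$ lie in $(-\pi/2,\pi/2)$ and sum to $\pi-k\theta$. Concavity of $\ln\cos$ yields

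$$
g(\pi)\le\cos a_0\prod_{i=1}^k\frac{\cos(d_i-\theta)}{\cos\theta}\le\frac{\cos^{k+1}\frac{\pi-k\theta}{k+1}}{\cos^k\theta}.
$$

The function $a\mapsto\cos^{k+1}(a/(k+1))$ is $1$-Lipschitz and at most $1$. Also $\cos^k\theta\ge1-k\theta^2/2\ge1-\theta/4\ge1/(1+\theta)$. The right side is therefore at most $\cos^{k+1}\frac\pi{k+1}+k\theta+\theta$, which proves (11). ∎

### C. Proof of Lemma 3

Define $\delta>0$ by $1+2\delta=e^{\beta-\beta_m^+}$. By (6),

$$
\lambda e^{\beta(\bar\varepsilon+u)}c_{m(u+1)}\ge1+2\delta\qquad\text{whenever }u+1\in\mathcal J.\tag{13}
$$

Taking $u=0$ and using $c_m\le1/2$ gives

$$
\tfrac12\lambda e^{\beta\bar\varepsilon}\ge1+2\delta.\tag{14}
$$

Let $J$ be the least positive integer with $\lambda e^{\beta J}\sin^2(\theta/2)\ge1+\delta$. Then $J=O(\ln p)$. Since $kc_k$ is bounded away from zero, we can choose $p_0>\max\{m,4\}$ so that for $p\ge p_0$,

$$
c_k-(k+1)\theta\ge\frac{1+\delta}{1+2\delta}\,c_k\qquad(1\le k\le mJ).\tag{15}
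$$

Fix an odd $p\ge p_0$, and put $X=\lambda e^{\beta U}\cos^2(\theta\tau)$.

Condition on the outcome of the first slot. If it is an attempt, then $X\ge1$ by (14), because $\cos^2\theta\ge1/2$. Otherwise, let $b$ be the battery level after that slot, and number the following slots $1,2,\dots$. We have $F=0$ in these slots up to and including the attempt. Let $u$ count the energy burned in them. Stop at the first slot in which one of the following occurs:

- $\mathcal H$: the slot is a recharge;
- $\mathcal A_u$: the slot is quiet and is an attempt, and $u<J$ units were burned before it;
- $\mathcal D$: the slot is quiet, is not an attempt, and brings the burned total to at least $J$.

These events form a partition, up to a null set. Until the stop, the battery holds $b-u$ units. Hence $(u,R)$ is a killed time-homogeneous Markov chain on $\{0,\dots,J-1\}\times\{1,\dots,m\}$. Let $P$ be its substochastic transition matrix, with zero rows for $u>b$, and let $s_0$ be its initial state.

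*The event $\mathcal D$.* Since $p$ is odd, $|\cos(\theta t)|\ge\sin(\theta/2)$ for every integer $t$. On $\mathcal D$ we have $U\ge J$, so $X\ge1+\delta$.

*The events $\mathcal A_u$.* Suppose that $\mathcal A_u$ has positive probability. Then $u+1\in\mathcal J$, since burning is impossible when $\bar\varepsilon=1$. Let $\eta(s)$ be the probability of $\mathcal A_u$ from state $s$. Conditioned on $\mathcal A_u$, the chain is again time-homogeneous, with transition probabilities $P_{ss'}\eta(s')/\eta(s)$. It uses at most the $k=m(u+1)$ states whose burned total is at most $u$, and its absorption time is $\tau-1$. Since $\cos^2$ is $1$-Lipschitz, Lemma 2, (13) and (15) give

$$
\mathbb E[X\mid\mathcal A_u]\ge\lambda e^{\beta(\bar\varepsilon+u)}\big(c_k-(k+1)\theta\big)\ge1+\delta .
$$

*The event $\mathcal H$.* The probability that the chain is stopped by a recharge in slot $t$, having begun that slot in state $s$, is $q(P^{t-1})_{s_0s}$. Given $s$, the law of the remaining time to the attempt does not depend on $t$. The row sums of $P$ are at most $1-q$, so

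$$
\big|\mathbb E[e^{2\mathrm i\theta\tau};\mathcal H]\big|\le q\sum_s\Big|\sum_{t\ge0}e^{2\mathrm i\theta t}(P^t)_{s_0s}\Big|\le q\,\big\|(I-e^{2\mathrm i\theta}P)^{-1}\big\|_\infty .
$$

The matrix $P$ is block triangular, with diagonal blocks of size $m$. By the Perron–Frobenius theorem, an eigenvalue of modulus one of a substochastic $m\times m$ matrix is a root of unity of order at most $m$. The number $e^{-2\mathrm i\theta}$ has order $p>m$. The inverse above therefore exists on the entire compact set of substochastic $mJ\times mJ$ matrices with this block structure. Its norm is bounded there by a constant $C_p$, which does not depend on the policy, $q$, $N$ or $B_{\rm cap}$. Using $U\ge\bar\varepsilon$ and (14), we obtain

$$
\mathbb E[X;\mathcal H]\ge\tfrac12\lambda e^{\beta\bar\varepsilon}\big(\mathbb P(\mathcal H)-qC_p\big)\ge(1+\delta)\mathbb P(\mathcal H)-qC_pe^{\beta\bar\varepsilon}.
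$$

Adding the three cases gives $\mathbb EX\ge1+\delta-qC_pe^{\beta\bar\varepsilon}$. It suffices to take $q_0=\delta e^{-\beta\bar\varepsilon}/C_p$. ∎

### D. Proof of Theorem 1

Take $p_0$ and $q_0$ from Lemma 3, and suppose that $\beta N\le\ln\Gamma$. Let $z(0)=(1,0)^{\mathsf T}$, and fix any initial value of $(B,F,R)$. Let $t_i$ be the time just after the $i$th attempt, with $t_0=0$. Let $U(t)$ be the energy spent before time $t$, and put

$$
Y(t)=\prod_{i\ge1:\ t_i\le t}\lambda\cos^2\big(\theta(t_i-t_{i-1})\big).
$$

Since $p$ is odd, $Y(t)>0$. Keeping only the channel outcome in which all attempts succeed gives $\mathbb E|z(t)|^2\ge\mu^{2t}\,\mathbb EY(t)$.

Put $\Theta=1-q+qe^{-\beta N}$. By (4), $\mu^2\Theta\ge1$. Let $\tilde{\mathbb P}$ be the law of the sensor under the same policy when the recharge probability is

$$
\tilde q=qe^{-\beta N}/\Theta\le q .
$$

On the first $t$ slots,

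$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}=\Theta^t\exp\Big(\beta\sum_{s<t}H(s)\Big)\ge\Theta^te^{\beta(U(t)-B(0))}.
$$

The inequality holds because the sensor cannot spend more than its initial charge plus its harvest. Therefore

$$
\sum_t\mathbb E|z(t)|^2\ge e^{-\beta B(0)}\,\tilde{\mathbb E}\sum_te^{\beta U(t)}Y(t).\tag{16}
$$

Suppose first that, with positive $\tilde{\mathbb P}$-probability, there are only finitely many attempts. On that event $Y(t)$ is eventually a positive constant, so (16) is infinite. Otherwise all $t_i$ are finite $\tilde{\mathbb P}$-almost surely. Lemma 3 then applies with recharge probability $\tilde q$, conditionally on the past at each $t_i$. By induction,

$$
\tilde{\mathbb E}\big[e^{\beta U(t_i)}Y(t_i)\big]\ge1\qquad\text{for all }i,
$$

and (16) is again infinite. By Lemma 1, the policy is not stabilizing. ∎

### E. Proof of Proposition 1

Cut time into epochs, each ending with a recharge slot. Every epoch after the first starts with a full battery and $R=1$, and has a geometric length $G$ of mean $1/q$. Fix such an epoch and measure time from its start. By homogeneity we may take $|z(0)|=1$. Put $y(t)=\mu^{-t}z(t)$, so that $|y(t)|$ is nonincreasing.

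First run the policy with no further recharge. Let $T_i$ be the expectation of $|y|^2$ just after attempt $i$, with $T_0=1$. The event that attempt $i$ fails contributes $(1-\lambda)T_{i-1}$ to $T_i$. If attempt $i$ succeeds, then $y$ lies on the first axis, and a success at attempt $i+1$ multiplies $|y|^2$ by an independent factor of mean $c$. If attempt $i$ fails, we bound that factor by $1$. Thus, for $1\le i<\nu$,

$$
\begin{aligned}
T_{i+1}&\le(1-\lambda)T_i+\lambda c\big(T_i-(1-\lambda)T_{i-1}\big)+\lambda(1-\lambda)T_{i-1}\\
&=(1-\lambda+\lambda c)T_i+\lambda(1-\lambda)(1-c)T_{i-1}.
\end{aligned}
$$

Since $T_0\le\kappa(c)^{-1}$ and $T_1\le1$, induction with (7) gives $T_\nu\le\kappa(c)^{\nu-1}$.

Let $V$ be the duration of this uninterrupted run, so that $\mathbb EV=\nu mj/r$. The run is independent of $G$, and it is completed within the epoch if $G>V$. For every $t\ge1$,

$$
\mathbb P(G=t)\mu^{2t}=q\mu^2\big((1-q)\mu^2\big)^{t-1}\le\frac q{1-q}.
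$$

Consequently

$$
\mathbb E|z(G)|^2\le\Gamma T_\nu+\mathbb E[\mu^{2G};G\le V]\le\Gamma\kappa(c)^{\nu-1}+\frac q{1-q}\cdot\frac{\nu mj}{r},
$$

which is less than $1$ for small $q$. Within any epoch, including the first, $|z(t)|^2\le\mu^{2t}|z(0)|^2$. Moreover $\mathbb E\sum_{t\le G}\mu^{2t}<\infty$, because $(1-q)\mu^2<1$. Summing over epochs bounds $\sum_t\mathbb E|z(t)|^2$ by a convergent geometric series, and Lemma 1 applies. ∎

### F. Proof of Theorem 3

Let $\Phi(t)$ be the random matrix with $z(t)=\Phi(t)z(0)$ under the given policy. Applying Lemma 1 to each basis vector gives $\mathbb E\|\Phi(t)\|^2\le a\xi^t$ from every initial sensor state, where $a=n\alpha$. Put $\Lambda=\max\{1,\|A_o\|^2,\|A_c\|^2\}$.

*The cost of waiting for energy.* Starting from an empty battery, no attempt can precede the first positive harvest. Hence, from every source state,

$$
\mathbb P\big(H(0)=\dots=H(t-1)=0\big)\,\|A_o^t\|^2\le a\xi^t .
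$$

Let $\pi_t$ be the largest probability, over initial source states, that at most $\bar\varepsilon$ of the first $t$ slots have a positive harvest. There are at most $(t+1)^{\bar\varepsilon}$ choices for those slots. Each choice splits the remaining slots into at most $\bar\varepsilon+1$ runs with no harvest. The Markov property and submultiplicativity of the norm give

$$
\pi_t\|A_o^t\|^2\le(t+1)^{\bar\varepsilon}\Lambda^{\bar\varepsilon}a^{\bar\varepsilon+1}\xi^{t-\bar\varepsilon}.
$$

Thus $S=\sum_{t\ge0}\pi_t\|A_o^t\|^2$ is finite. Choose $T\ge1$ with $\Lambda Sa\xi^T\le1/2$.

*A finite plan.* Run the given policy for $T$ slots from an empty battery. For each initial source state, fix a value of the policy's random seed for which $\mathbb E\|\Phi(T)\|^2\le a\xi^T$ still holds. Whether slot $t$ is an attempt is then a function $d(v)\in\{0,1\}$ of the word $v=L(0)\cdots L(t)$. Put $d(v)=0$ on words that the source cannot produce. For each word $v$ of length at most $T$, let $e(v)$ be its total harvest minus $\bar\varepsilon$ times the number of attempts along it. Feasibility of the original policy gives $0\le e(v)\le TH_{\max}$.

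*Encoding the plan in the battery.* Let

$$
K\ge K_0=1+\sum_{t<T}|\mathcal L|^t,\qquad C=TH_{\max}+\bar\varepsilon+1 .
$$

Give the words of length less than $T$, including the empty word $\varnothing$, distinct labels $\rho(v)\in\{1,\dots,K-1\}$, with smaller labels for longer words. Give all words of length $T$ the label $0$. Put $b(v)=Ke(v)+\rho(v)$. For words of length less than $T$, call $b(v)$ a *code level*. The code levels are distinct, and none is a multiple of $K$.

In the refined system, with battery level $B$ and source state $\ell$, use the first of these rules that applies:

1. If $B$ is the code level $b(v)$, spend $K\bar\varepsilon\,d(v\ell)+\rho(v)-\rho(v\ell)$.
2. If $B+Kh(\ell)\ge K(\bar\varepsilon+1)$, spend $B+Kh(\ell)-b(\varnothing)$.
3. Otherwise, spend $B\bmod K$.

This policy is deterministic and memoryless. Rule 1 leaves the battery at $b(v\ell)\ge0$. It is an attempt exactly when $d(v\ell)=1$, because $0<\rho(v)-\rho(v\ell)<K$. Rule 2 is an attempt and leaves the battery at $b(\varnothing)$. Rule 3 is not an attempt, and leaves a multiple of $K$ that is at most $K\bar\varepsilon$. All three rules are feasible, and none overflows the capacity $KC$.

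*Stability.* After at most $T$ initial slots, the evolution consists of epochs. Each has $V\ge0$ slots of rule 3, where $V$ may be infinite. If $V$ is finite, these are followed by one slot of rule 2 and by $T$ slots that execute the plan. If $V\ge t$, then at most $\bar\varepsilon$ of the first $t$ slots had a positive harvest. Hence $\mathbb P(V\ge t)\le\pi_t$, conditionally on the past.

Let $\Psi$ be the transition matrix of an epoch. The Markov property at the start of the plan gives, again conditionally on the past,

$$
\mathbb E\big[\|\Psi\|^2;V<\infty\big]\le a\xi^T\Lambda\sum_{t\ge0}\mathbb P(V=t)\|A_o^t\|^2\le\tfrac12 .
$$

The expected sum of $|z|^2$ over an epoch is at most $S+\Lambda S\sum_{t\le T}\Lambda^t$ times its value at the start of the epoch. Summing over epochs gives $\sum_t\mathbb E|z(t)|^2<\infty$ from every initial state. By Lemma 1, the policy is stabilizing. ∎
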